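# How often must the stopper look? Inspections in zero-sum singular-controller vs. stopper games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-horizon game of Bovo, De Angelis and Issoglio, the stopper's optimal rule requires her to watch the controlled state continuously. We ask how often she must inspect the state if she sees the noise but not the control. With $N$ inspections she loses at most $KT/(N+1)$, where $T$ is the horizon and $K$ bounds the rate at which waiting can harm her. The constant is sharp. In particular, the game need not have a value in stopping times that do not depend on the control. It does have one for convex payoffs, affine dynamics and a positive, state-independent cost of control.

Our main result assumes that the coefficients of the dynamics are locally $C^{1,\alpha}$ and that the cost of control strictly exceeds the slope of the stopping payoff on the stopping boundary. If that boundary is bounded, or the cost is bounded away from zero, then almost surely finitely many inspections secure the full value exactly, in any dimension. For a bounded boundary, the loss with $N$ inspections is at most $Ce^{-cN^2}$, or $Ce^{-cN}$ if the dates are fixed in advance. Both orders are attained.

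## 1. Introduction

The games in this paper are played on $[0,T]$ by a controller (he) and a stopper (she). The state follows

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+n_t\,d\nu_t ,$$

where the controller chooses the unit vector $n_t\in\mathbb R^d$ and the non-decreasing process $\nu$. He pays the stopper at rate $h$ while the game lasts, $f$ per unit of control, and $g$ when she ends the game. Bovo, De Angelis and Issoglio [6] show that the upper value $v$ solves a variational inequality with the constraints $v\ge g$ and $|\nabla v|\le f$. They also show that the stopper secures $v$ by stopping as soon as $v(t,X_t)=g(t,X_t)$.

To follow that rule she must know $X$ at all times. Suppose instead that the shocks $W$ are public, the interventions are hidden, and she learns the state only by inspecting it. *How many inspections does she need?*

The answer turns on the condition $|\nabla g|\le f$, which is imposed in [6] to make the two constraints compatible. The table shows her worst-case loss. The exponential rates are sharp up to the constant in the exponent.

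| Hypothesis | $N$ fixed dates | $N$ adaptive inspections | Finitely many inspections give $v$ exactly |
|---|---|---|---|
| Assumptions of [6] | $KT/(N+1)$ | $KT/(N+1)$ | not always |
| Also $b,\sigma\in C^{1,\alpha}_{loc}$, and $\lvert\nabla g\rvert<f$ on a bounded stopping boundary | $e^{-cN}$ | $e^{-cN^2}$ | always |

The last entry also holds for an unbounded boundary if $\inf f>0$. It may seem surprising, because the controller can move the state by any amount between two inspections. We need no regularity of the stopping boundary and no optimal control.

The case $N=0$ calls for a correction to [6]. Theorem 3.3 there states that $\sup_\tau\inf_{(n,\nu)}$ equals $\inf_{(n,\nu)}\sup_\tau$, with $\tau$ ranging over stopping times of the underlying filtration. The proof bounds the first quantity by means of a stopping time that depends on $(n,\nu)$. We show that the identity can fail, even for one-dimensional Brownian motion with smooth bounded data and $f\equiv1$. We recover it for a class of convex games. The characterisation of the upper value and the optimality of the feedback rule in [6] are unaffected, and we rely on them.

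Our strategy is simple. If an inspection finds the state near the stopping boundary, the stopper simulates the uncontrolled dynamics and stops when the *simulation* reaches the boundary. Misleading her then costs the controller at least as much as it saves him. If the state is far from the boundary, she waits. To reach the stopping region unseen, the controller must then cross a layer in which pushing is strictly wasteful. Both statements hold until the stochastic flow has moved appreciably from the identity, and at that moment she inspects again.

Games between a singular controller and a stopper were first solved in one dimension by Hernández-Hernández, Simon and Zervos [9]. The theory of [6] is developed further in [5, 7]. For classical controls, Bayraktar and Huang [4] obtain a value when the stopper may react to the control, and they note that a single stopping time might not serve her. Perninge [13] shows that continuous observation of the state is enough. That open-loop stochastic differential games can lack a value is known from an example of Buckdahn reported in [14]. Bai and Miao [2] solve a concave game with classical controls in which one stopping time works against all controls.

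The closest precedents for our question concern deterministic pursuit. Melikyan [12] and, for linear-quadratic games, Maity [11] ask which observation times preserve the full-information payoff. The delay $T/(N+1)$ is familiar from inspection games over time [1]. We know of no earlier result of this kind for controller-stopper games.

Section 2 fixes notation and Section 3 states the results. Section 4 gives a priori estimates and the universal bound. Section 5 constructs the optimal strategy, Section 6 proves the lower bounds and Section 7 treats convex games. Section 8 comments on scope. Two estimates of a standard kind are proved in the Appendix.

## 2. Notation

We write $|\cdot|$ for Euclidean and operator norms, and $B_m$ for the open ball of radius $m$ centred at $0\in\mathbb R^d$. Distances in $[0,T]\times\mathbb R^d$ are Euclidean, and $\nabla$ acts in space only. For $\phi:\mathbb R^d\to\mathbb R^d$ we set $\|\phi\|_{C^1}=\sup|\phi|+\sup|\nabla\phi|$. The parabolic spaces $C^{0,1,\alpha}_{loc}$, $C^{1,2,\alpha}_{loc}$ and $W^{1,2,p}_{loc}$ on $[0,T]\times\mathbb R^d$ are those of [6, Sec. 2]. Positive constants $c,C$ may change from line to line.

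## 3. Setting and Main Results

Let $(\Omega,\mathcal F,\mathbb F,\mathsf P)$ satisfy the usual conditions and carry a $d'$-dimensional $\mathbb F$-Brownian motion $W$. Let $\mathcal T$ be the set of stopping times with values in $[0,T]$. A control consists of a progressively measurable unit vector $n$ and an adapted, right-continuous, non-decreasing process $\nu$ with $\nu_{0-}=0$ and $\mathsf E[\nu_T^2]<\infty$. We denote it by $\xi_t=\int_{[0,t]}n\,d\nu$. For fixed $x\in\mathbb R^d$ the state is

$$X_t=x+\int_0^tb(X_s)\,ds+\int_0^t\sigma(X_s)\,dW_s+\xi_t .$$

The accumulated payment and the expected payoff are

$$P_t=\int_0^th(s,X_s)\,ds+\int_{[0,t]}f\circ d\nu,\qquad \mathcal J(\xi,\tau)=\mathsf E\big[P_\tau+g(\tau,X_\tau)\big],$$

where

$$\int_{[0,t]}f\circ d\nu=\int_0^tf(s,X_s)\,d\nu^c_s+\sum_{s\le t}\int_0^{\Delta\nu_s}f(s,X_{s-}+\lambda n_s)\,d\lambda .$$

A discount rate $r$ can be included by multiplying $f,g,h$ by $e^{-rt}$.

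We allow $0-$ as the initial time of a period. As a number it equals $0$, and we set $X_{0-}=x$, $\xi_{0-}=0$, $P_{0-}=0$ and $\mathcal F_{0-}=\mathcal F_0$.

Let $\mathcal L=\frac12\mathrm{tr}(\sigma\sigma^\top D^2)+\langle b,\nabla\rangle$. The hypotheses of [6] are in force throughout.

**Assumption 3.1.**

1. $b,\sigma$ are $C^1$ with linear growth, and $\sigma\sigma^\top$ is locally uniformly elliptic.
2. $f,g,h\ge0$, with $f^2,g\in C^{1,2,\alpha}_{loc}$ and $h\in C^{0,1,\alpha}_{loc}$ for some $\alpha\in(0,1)$.
3. $f$ has polynomial growth, and $g,h$ have quadratic growth.
4. $f$, $g-K_0t$ and $h-K_0t$ are non-increasing in $t$, for some constant $K_0$.
5. $|\nabla g|\le f$, and $\Theta:=h+\partial_tg+\mathcal Lg\ge-K$ for some $K>0$.

Let $v(0,x)=\inf_\xi\sup_{\tau\in\mathcal T}\mathcal J(\xi,\tau)$, and define $v(t,y)$ likewise for the game started at $(t,y)$. Put

$$\mathcal C=\{v>g\},\qquad \mathcal S=\{v=g\}\cap\{t<T\},\qquad \Gamma=\overline{\mathcal S\cap\overline{\mathcal C}} .$$

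We call $\Gamma$ the *stopping boundary*. From [6] we use only the following facts about the upper value.

**Theorem 3.2** ([6, Thms. 6.1 and 6.2]). *For $p>d+2$ we have $v\in W^{1,2,p}_{loc}$, so $v$ and $\nabla v$ are continuous on $[0,T]\times\mathbb R^d$. Moreover $g\le v\le C(1+|y|^2)$, $|\nabla v|\le f$, $v(T,\cdot)=g(T,\cdot)$, and $\partial_tv+\mathcal Lv+h\ge0$ a.e. on $\mathcal C$.*

Since $v-g\ge0$, we have $\nabla v=\nabla g$ wherever $v=g$, and in particular on $\Gamma$.

**Definition 3.3.** An *inspection strategy* $\pi$ is a sequence of maps $\vartheta_k,\varsigma_k:\Omega\times(\mathbb R^d)^k\to[0,T]$, $k\ge0$, such that $\{\vartheta_k\le t\}$ and $\{\varsigma_k\le t\}$ belong to $\mathcal F_t\otimes\mathcal B((\mathbb R^d)^k)$ for all $t$. Against a control $\xi$, set $\theta_0=0-$ and

$$\theta_{k+1}=\theta_k\vee\vartheta_k(X_{\theta_1},\dots,X_{\theta_k}),\qquad \tau_k=\theta_k\vee\varsigma_k(X_{\theta_1},\dots,X_{\theta_k}).$$

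The number of inspections is $\mathsf N=\inf\{k:\tau_k\le\theta_{k+1}\}$. The game ends at $\tau^\pi=\tau_{\mathsf N}$, or at $T$ if $\mathsf N=\infty$.

Thus after $k$ inspections the stopper plans to stop at $\tau_k$, unless the next inspection comes first. All these times are stopping times.

The strategy has *budget $N$* if $\vartheta_N\equiv T$, which forces $\mathsf N\le N$. It has *fixed dates* if the maps $\vartheta_k$ are constant. Define

$$v_N(x)=\sup_{\pi\text{ of budget }N}\ \inf_\xi\mathcal J(\xi,\tau^\pi),$$

and let $v_N^{\rm fix}(x)$ be the same supremum restricted to fixed dates. Then $v_N^{\rm fix}\le v_N\le v(0,\cdot)$. The function $v_0=\sup_{\tau\in\mathcal T}\inf_\xi\mathcal J$ is the lower value of [6].

**Theorem 3.4.**

(i) *For all $N\ge0$ and all $x$, we have $v(0,x)-v_N^{\rm fix}(x)\le KT/(N+1)$.*

(ii) *Let $K,T>0$ and $\varepsilon\in(0,1)$. There are a point $x$ and a game satisfying Assumption 3.1, with $d=1$, $b=0$, $\sigma=1$, $f\equiv1$ and smooth bounded $g,h$, such that*
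$$v(0,x)-v_N(x)\ge(1-\varepsilon)\frac{KT}{N+1}\qquad\text{for every }N\ge0 .$$
*In this game, no strategy that has $\mathsf N<\infty$ a.s. against every control secures $v(0,x)$.*

**Assumption 3.5.** The derivatives of $b$ and $\sigma$ are locally $\alpha$-Hölder, and $|\nabla g|<f$ on $\Gamma$.

The next theorem is our main result.

**Theorem 3.6.** *Let Assumption 3.5 hold, and suppose that $\Gamma$ is bounded or that $\inf f>0$. There is an inspection strategy $\pi$ such that, against every control $\xi$,*
$$\mathsf N<\infty\ \text{ a.s.}\qquad\text{and}\qquad\mathcal J(\xi,\tau^\pi)\ge v(0,x).$$

**Theorem 3.7.**

(i) *Let Assumption 3.5 hold and let $\Gamma$ be bounded. The times $\theta_k$ in Theorem 3.6 can be chosen not to depend on the control. There are $c,C>0$ such that, for all $x$, $\xi$ and $N$,*
$$\mathsf P(\mathsf N\ge N)\le Ce^{-cN^2},\qquad v(0,x)-v_N(x)\le Ce^{-cN^2},\qquad v(0,x)-v_N^{\rm fix}(x)\le Ce^{-cN}.$$

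(ii) *There is a game as in* (i), *with $d=1$, $f\equiv1$ and $\sup|\nabla g|<1$, such that for some $x$, some $c',C'>0$ and all $N\ge0$,*
$$v(0,x)-v_N(x)\ge c'e^{-C'N^2},\qquad v(0,x)-v_N^{\rm fix}(x)\ge c'e^{-C'N}.$$

By part (ii), "finite" cannot be replaced by "bounded" in Theorem 3.6.

**Theorem 3.8.** *Suppose that $b,\sigma$ are affine, that $g,h$ are convex in space, and that $f=f(t)$ with $f(T)>0$. Then $v_0=v(0,\cdot)$.*

**Remark 3.9.** The hypotheses on $\Gamma$ can be checked from the data. They hold if $|\nabla g|<f$ everywhere and, when boundedness is required, $\Theta>0$ outside a compact set.

To see this, let $z$ be a point with $t<T$ and $\Theta(z)>0$. Add to $g$ a small non-negative bump that is positive at $z$ and supported in a small neighbourhood $U$ of $z$. The sum $\tilde g$ satisfies $|\nabla\tilde g|\le f$ everywhere and $\partial_t\tilde g+\mathcal L\tilde g+h\ge0$ on $U$. Stopping on exit from $U$ and applying Itô's formula gives $v(z)\ge\tilde g(z)>g(z)$. Hence $\mathcal S$ is bounded.

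## 4. A Priori Estimates

### 4.1. The cost of stopping late

Define the controller's *waste* by

$$R_t=\int_{[0,t]}\big(f+\langle\nabla v,n\rangle\big)\circ d\nu,\qquad R_{0-}=0 .$$

It is non-decreasing because $|\nabla v|\le f$. The following form of Itô's formula is proved in Appendix A.1. Its conditional expectations take values in $[0,\infty]$.

**Lemma 4.1.** *For every control and all stopping times $\theta\le\zeta\le T$, with $\theta=0-$ allowed,*

$$\mathsf E\big[P_\zeta-P_\theta+g(\zeta,X_\zeta)+K(\zeta-\theta)\,\big|\,\mathcal F_\theta\big]\ge g(\theta,X_\theta),\tag{4.1}$$

$$\mathsf E\Big[P_\zeta-P_\theta+v(\zeta,X_\zeta)+K\!\int_\theta^\zeta\!\mathbf 1_{\mathcal S}(s,X_s)\,ds\,\Big|\,\mathcal F_\theta\Big]\ge v(\theta,X_\theta)+\mathsf E[R_\zeta-R_\theta\,|\,\mathcal F_\theta].\tag{4.2}$$

**Proof of Theorem 3.4(i).** Let $\delta=T/(N+1)$, $t_0=0-$ and $t_k=k\delta$ for $k\ge1$. Put $V=\max\{g,v-K\delta\}$. The stopper inspects at $t_1,\dots,t_N$ and stops at the first $t_k$, $0\le k\le N+1$, at which $V(t_k,X_{t_k})=g(t_k,X_{t_k})$.

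Suppose that she has not stopped by $t_k$, so that $V=v-K\delta$ there. Let $\zeta$ be the next entry time of $(t,X_t)$ into $\{v=g\}$, capped at $t_{k+1}$. Then

$$\mathsf E\big[P_{t_{k+1}}-P_\zeta+V(t_{k+1},X_{t_{k+1}})\,\big|\,\mathcal F_\zeta\big]\ge v(\zeta,X_\zeta)-K\delta .$$

On $\{\zeta=t_{k+1}\}$ this follows from $V\ge v-K\delta$. On $\{\zeta<t_{k+1}\}$ it follows from $V\ge g$ and (4.1). Combining it with (4.2) between $t_k$ and $\zeta$ gives

$$\mathsf E\big[P_{t_{k+1}}-P_{t_k}+V(t_{k+1},X_{t_{k+1}})\,\big|\,\mathcal F_{t_k}\big]\ge V(t_k,X_{t_k}).$$

Summing over $k$ yields $\mathcal J(\xi,\tau^\pi)\ge V(0,x)\ge v(0,x)-K\delta$. If she stops at once, the same bound follows from $P_0+g(0,X_0)\ge g(0,x)=V(0,x)$. ∎

### 4.2. Pathwise bounds

Let Assumption 3.5 hold. For $m\in\mathbb N$, choose compactly supported $C^{1,\alpha}$ coefficients that agree with $b,\sigma$ on $B_{m+1}$. The uncontrolled equation with these coefficients generates a flow of $C^1$ diffeomorphisms $\Phi^m_{s,t}$, which is continuous in $(s,t,y)$ together with its gradient [10, Thm. 4.6.5]. The flow is the identity outside a fixed ball. After a finite stopping time it restarts with the same law, independently of the past.

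Set

$$D_m(s,t)=(t-s)+\sup_{s\le s'\le t'\le t}\|\Phi^m_{s',t'}-\mathrm{id}\|_{C^1}.$$

This quantity is computed from $W$ alone. It is continuous, vanishes for $s=t$ and increases strictly in $t$. For $\eta\in(0,1)$, let $\gamma_{m,\eta}(s)$ be the time $t$ at which $D_m(s,t)=\eta$. This *clock* maps stopping times to stopping times.

The next lemma is a version of the Alekseev–Gröbner variation-of-constants formula.

**Lemma 4.2.** *Fix $m$ and a control. Almost surely, whenever $s\le t$ (with $s=0-$ allowed) and $X\in B_{m+1}$ on $[s,t)$,*

$$\big|X_t-\Phi^m_{s,t}(X_s)-(\xi_t-\xi_s)\big|\le D_m(s,t)\,(\nu_t-\nu_s).\tag{4.3}$$

**Proof.** Fix $0\le s<t$. Let $Z$ solve the controlled equation with the truncated coefficients from $(s,X_s)$. It agrees with $X$ up to and including the exit time from $B_{m+1}$.

Take a partition $s=s_0<\dots<s_k=t$. Replace $\xi$ by the right-continuous step process $\xi'$ that equals $\xi$ at the partition points, and let $Z'$ be the corresponding solution. The flow property gives

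$$Z'_t-\Phi^m_{s,t}(X_s)=\sum_{i=1}^k\big[\Phi^m_{s_i,t}(Z'_{s_i})-\Phi^m_{s_i,t}(Z'_{s_i-})\big].$$

The $i$-th term differs from $\xi_{s_i}-\xi_{s_{i-1}}$ by at most $D_m(s,t)(\nu_{s_i}-\nu_{s_{i-1}})$. So $Z'_t$ satisfies (4.3).

As the mesh vanishes, $\mathsf E\int_s^t|\xi'_r-\xi_r|^2dr\to0$, and Gronwall's lemma gives $Z'_t\to Z_t$ in $L^2$. Hence $Z$ satisfies (4.3) for rational $s$ and, by right-continuity, for all $t$. Approximating a general $s$ from the right proves the claim for $X$. The case $s=0-$ follows from $|\Phi^m_{0,t}(X_0)-\Phi^m_{0,t}(x)-\xi_0|\le D_m(0,t)\nu_0$. ∎

Fill each jump of $(t,X_t,\xi_t,\nu_t)$ with a straight segment and parametrise by $t+\nu_t$. We call the resulting continuous curve the *completed path*. The $\circ$-integrals are ordinary integrals along it. The *effort* of an arc is the increment of $\nu$ along the arc.

Consider an arc in $[0,T]\times B_{m+1}$ from $(s,y)$ to $(t,y')$. Let $\mu$ be its effort and $e$ the increment of $\xi$, so that $|e|\le\mu$. The process $X-\xi$ is continuous. So if $D_m(s,t)\le\eta\le1$, then (4.3) on $[s,t')$ with $t'\uparrow t$ gives

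$$(t-s)+|y'-y-e|\le\eta(1+\mu),\qquad\text{and hence}\qquad|(t,y')-(s,y)|\le\eta+2\mu.\tag{4.4}$$

The clock rarely rings early. The proof of this fact is in Appendix A.2.

**Lemma 4.3.** *For each $m$ and $\eta$ there are $c,C>0$ such that $\mathsf P(\gamma_{m,\eta}(0)\le s)\le Ce^{-c/s}$ for all $s>0$.*

## 5. An Optimal Inspection Strategy

The hypotheses of Theorem 3.6 are in force in this section.

### 5.1. A single round

Fix $j\in\mathbb N$. We choose constants for a round that starts in $\overline B_j$.

If $\Gamma$ is bounded, take $m$ with $\Gamma\subset[0,T]\times\overline B_m$. Otherwise put

$$F=\frac{2+\max_{[0,T]\times\overline B_j}v}{\inf f}$$

and take $m>j+1+2F$. In both cases let $\Gamma_m=\Gamma\cap([0,T]\times\overline B_m)$.

By compactness and Assumption 3.5, there are $\kappa\in(0,1)$ and $\rho\in(0,\frac14)$ with the following property. For every $z\in\Gamma_m$, on the set $U_z$ of points within distance $4\rho$ of $z$,

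$$\lambda_z:=\sup_{U_z}\max\{|\nabla v|,|\nabla g|\}\le\inf_{U_z}f-\kappa .\tag{5.1}$$

Note that $U_z\subset[0,T]\times B_{m+1}$. Choose $\varepsilon\in(0,\rho)$ such that

$$\max\{|v(z')-v(z)|,\,|g(z')-g(z)|\}\le\kappa\rho/4\quad\text{if }z\in\Gamma_m,\ |z'-z|\le2\varepsilon.\tag{5.2}$$

Let $L\ge K$ bound $h$, $|\nabla h|$, $|\nabla v|$ and $|\nabla g|$ on $[0,T]\times\overline B_{m+1}$. Let $\varpi$ be the modulus of continuity of $\nabla v$ on that set. Finally choose $\eta>0$ with

$$\eta\le\varepsilon/2,\qquad 8L\eta\le\kappa\varepsilon,\qquad\text{and, if }\Gamma\text{ is unbounded,}\quad F\,\varpi\big(\eta(1+F)\big)\le1.\tag{5.3}$$

If $\Gamma$ is bounded, none of these constants depends on $j$.

After seeing the state $y$ at time $s$, the stopper plans to stop at

$$\varsigma^j(s,y)=\begin{cases}s,&(s,y)\notin\mathcal C,\\ \inf\{t\ge s:(t,\Phi^m_{s,t}(y))\notin\mathcal C\},&(s,y)\in\mathcal C,\ \mathrm{dist}((s,y),\Gamma_m)<\varepsilon,\\ T,&\text{otherwise.}\end{cases}$$

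**Proposition 5.1.** *Fix a control and stopping times $\theta\le\theta'\le T$ with $D_m(\theta,\theta')\le\eta$, where $\theta=0-$ is allowed. Put $\varsigma=\varsigma^j(\theta,X_\theta)$ and $\zeta=\varsigma\wedge\theta'$. Let $\Psi=g$ on $\{\varsigma\le\theta'\}$ and $\Psi=v$ otherwise, and set*
$$G=P_\zeta-P_\theta+\Psi(\zeta,X_\zeta).$$
*Then $\mathsf E[G\,|\,\mathcal F_\theta]\ge v(\theta,X_\theta)$ on $\{|X_\theta|\le j\}$.*

**Proof.** Write $z_0=(\theta,X_\theta)$. The three cases in the definition of $\varsigma^j$ are $\mathcal F_\theta$-measurable, and we treat them separately. If $z_0\notin\mathcal C$, the claim follows from (4.1).

*Near the boundary.* Suppose that $z_0\in\mathcal C$ and $|z_0-z|<\varepsilon$ for some $z\in\Gamma_m$. Let $Y_t=\Phi^m_{\theta,t}(X_\theta)$. On $[\theta,\theta']$ we have $|(t,Y_t)-z_0|\le\eta$. By Lemma 4.2, $Y$ coincides there with the state obtained by switching the control off after $\theta$. Put

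$$G^0=\int_\theta^\zeta h(t,Y_t)\,dt+v(\zeta,Y_\zeta).$$

Since $(t,Y_t)\in\mathcal C$ before $\zeta$, (4.2) gives $\mathsf E[G^0|\mathcal F_\theta]\ge v(z_0)$. By the definition of $\varsigma$, we also have $v(\zeta,Y_\zeta)=\Psi(\zeta,Y_\zeta)$. It remains to compare $G$ with $G^0$.

Follow the completed path from $z_0$ while its effort is at most $\rho$ and the time is at most $\theta'$. By (4.4) and continuity it stays within distance $\varepsilon+\eta+2\rho<4\rho$ of $z$, hence in $U_z$. Let $\beta=\inf\{t\ge\theta:\nu_t-\nu_\theta\ge\rho\}$.

On $\{\beta>\zeta\}$ put $\mu=\nu_\zeta-\nu_\theta$. By (4.3), $|X_t-Y_t|\le(1+\eta)\mu$ on $[\theta,\zeta]$. Comparing the control cost, the final term and the running term in turn, we get

$$G-G^0\ge(\lambda_z+\kappa)\mu-\lambda_z(1+\eta)\mu-2L\eta\mu\ge(\kappa-3L\eta)\mu\ge0 .\tag{5.4}$$

On $\{\beta\le\zeta\}$ let $(\beta,y')$ be the point of the completed path at which the effort reaches $\rho$. By (4.4), $|y'-X_\theta|\le\rho+2\eta$. The rest of the jump at $\beta$ costs at least as much as it lowers $g$, because $|\nabla g|\le f$. Hence, by (5.1) and (5.2),

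$$\begin{aligned}P_\beta-P_\theta+g(\beta,X_\beta)&\ge(\lambda_z+\kappa)\rho+g(\beta,y')\\&\ge\kappa\rho-2L\eta+g(\beta,X_\theta)\ \ge\ g(z)+\tfrac34\kappa\rho-2L\eta .\end{aligned}$$

On the other hand, $G^0\le L\eta+v(z)+\kappa\rho/4$ and $v(z)=g(z)$. As $4L\eta\le\kappa\rho/2$, we obtain

$$P_\beta-P_\theta+g(\beta,X_\beta)-K\eta\ge G^0\qquad\text{on }\{\beta\le\zeta\}.\tag{5.5}$$

By $\Psi\ge g$ and (4.1), the left side of (5.5) is at most $\mathsf E[G|\mathcal F_{\beta\wedge\zeta}]$ on this event. Together with (5.4), this gives $\mathsf E[G|\mathcal F_\theta]\ge\mathsf E[G^0|\mathcal F_\theta]\ge v(z_0)$.

*Far from the boundary.* Suppose that $z_0\in\mathcal C$ and $\mathrm{dist}(z_0,\Gamma_m)\ge\varepsilon$. Then $\zeta=\theta'$. Also $\Psi(\zeta,\cdot)=v(\zeta,\cdot)$, since $\Psi=g$ only if $\zeta=T$. By (4.2) and $\zeta-\theta\le\eta$, it suffices to prove the pathwise implication

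$$(t,X_t)\in\mathcal S\text{ for some }t\in[\theta,\zeta]\quad\Longrightarrow\quad R_\zeta-R_\theta\ge K\eta.\tag{5.6}$$

Assume the left side. The completed path from $z_0$ to $(t,X_t)$ first leaves $\mathcal C$ at some point $z\in\Gamma$.

Suppose that $z\in\Gamma_m$. Consider the arc that ends at $z$ and starts at the last earlier point at distance $\varepsilon$ from $z$. It lies in $U_z$, and by (4.4) its effort is at least $\varepsilon/4$. By (5.1) and (5.3), it produces waste at least $\kappa\varepsilon/4\ge K\eta$.

Suppose instead that $z\notin\Gamma_m$. Then $\Gamma$ is unbounded and the path has left $B_m$. By (4.4) and the choice of $m$, it cannot do so with effort at most $F$. So it has an initial arc of effort exactly $F$, contained in $[0,T]\times B_m$.

Along this arc let $y$ be $X_\theta$ plus the increment of $\xi$ since $\theta$. This is a rectifiable curve in $B_m$. By (4.4), $(\theta,y)$ stays within $\eta(1+F)$ of the corresponding point of the arc. The waste on the arc is therefore at least

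$$F\inf f+\int\langle\nabla v(\theta,y),dy\rangle-F\varpi\big(\eta(1+F)\big)\ge F\inf f-v(\theta,X_\theta)-1\ge1\ge K\eta,$$

where we used $v\ge0$. This proves (5.6). ∎

### 5.2. Iterating the rounds

**Proof of Theorem 3.6.** Given $(\theta_k,X_{\theta_k})$, take $j=\lfloor|X_{\theta_k}|\rfloor+1$ and the corresponding $m,\eta$. Set

$$\theta_{k+1}=\gamma_{m,\eta}(\theta_k)\wedge T,\qquad\tau_k=\varsigma^j(\theta_k,X_{\theta_k}).$$

These are jointly measurable, non-anticipative functions of the noise and the observed states. So they define an inspection strategy.

Almost every path of $X$ is bounded, so it uses only finitely many pairs $(m,\eta)$. For each pair, uniform continuity of $D_m$ gives $\inf_{s\le T}(\gamma_{m,\eta}(s)-s)>0$. Thus $\theta_k=T$ for large $k$. Since $\{\mathsf N\ge k\}\subset\{\theta_k<T\}$, we have $\mathsf N<\infty$ a.s.

Write $\tau=\tau^\pi$ and

$$Z_k=\mathbf 1_{\{\mathsf N<k\}}\big(P_\tau+g(\tau,X_\tau)\big)+\mathbf 1_{\{\mathsf N\ge k\}}\big(P_{\theta_k}+v(\theta_k,X_{\theta_k})\big).$$

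The event $\{\mathsf N\ge k\}$ belongs to $\mathcal F_{\theta_k}$. Proposition 5.1, applied for each value of $j$, gives $\mathsf E Z_{k+1}\ge\mathsf EZ_k$. Hence $\mathsf EZ_k\ge Z_0=v(0,x)$.

If $\mathsf EP_\tau=\infty$ there is nothing to prove. Otherwise $Z_k$ is dominated by the integrable variable $P_\tau+\sup_tv(t,X_t)$. Letting $k\to\infty$ gives $\mathcal J(\xi,\tau)\ge v(0,x)$. ∎

**Proof of Theorem 3.7(i).** Now there is a single clock $\gamma$ and a single rule $\varsigma$. Hence $\theta_k=(\ell_1+\dots+\ell_k)\wedge T$, where the $\ell_i$ are independent copies of $\gamma(0)$ that do not depend on the control.

By Lemma 4.3, $A:=\mathsf E[e^{a/\ell_1}]<\infty$ for some $a>0$. If $\ell_1+\dots+\ell_N<T$, the Cauchy–Schwarz inequality gives $\sum_{i\le N}1/\ell_i\ge N^2/T$. Therefore

$$\mathsf P(\mathsf N\ge N)\le\mathsf P(\theta_N<T)\le A^Ne^{-aN^2/T}\le Ce^{-cN^2}.$$

For budget $N$, follow this strategy until the $N$-th inspection and then wait until $T$. By (4.2), the expected payoff is at least $\mathsf EZ_N-KT\,\mathsf P(\mathsf N\ge N)$. This proves the bound for $v_N$.

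For fixed dates, take $\delta$ and $t_k$ as in the proof of Theorem 3.4(i), and let $\theta'_k=\gamma(t_k)\wedge t_{k+1}$. In round $k$, stop at $\varsigma(t_k,X_{t_k})$ if this time is at most $\theta'_k$, and otherwise wait until $t_{k+1}$.

Apply Proposition 5.1 up to $\theta'_k$, and (4.2) from $\theta'_k$ to $t_{k+1}$. Each round loses at most $K\delta\,\mathsf P(\gamma(0)<\delta)$. By Lemma 4.3, the total loss is at most $CKTe^{-c(N+1)/T}$. ∎

## 6. Lower Bounds

### 6.1. A family of explicit games

Let $d=d'=1$, $b=0$, $\sigma=1$ and $f\equiv1$. Take smooth functions $\phi(t,y)$, $\psi(y)$ and $q(y)$, bounded together with all their derivatives, such that

- $0\le\partial_y\phi\le1$;
- $\psi=0$ on $(-\infty,0]$, $\psi>0$ on $(0,\infty)$, $0\le T\psi'\le1$ and $T|\psi''|\le2K$;
- $0\le q\le1$, $q=1$ on $(-\infty,-1]$ and $q=0$ on $[0,\infty)$.

For a constant $A$ large enough to make $g$ and $h$ non-negative, set

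$$w=\phi+A(T+1-t),\qquad g=w-(T-t)\psi,\qquad h=-\partial_tw-\tfrac12\partial_{yy}w-Kq .$$

Then $|\partial_yg|\le1$ and $\Theta=-Kq+\psi-\frac12(T-t)\psi''\ge-K$. So Assumption 3.1 holds. Itô's formula gives

$$\mathcal J(\xi,\tau)=w(0,x)+\mathsf E\Big[\int_{[0,\tau]}(1+n\,\partial_y\phi)\circ d\nu-(T-\tau)\psi(X_\tau)-K\!\int_0^\tau\! q(X_s)\,ds\Big].\tag{6.1}$$

The same identity holds from any initial time. Taking $\xi=0$ shows that $v\le w$. Stopping when $X$ first enters $(-\infty,0]$ shows that $v\ge w$. Thus $v=w$ and $\Gamma=[0,T]\times\{0\}$.

Fix a strategy $\pi$, and let $\Lambda=v(0,x)-\inf_\xi\mathcal J(\xi,\tau^\pi)$ be its loss. Call a control *free* if it only makes downward jumps within $\{\partial_y\phi=1\}$. The zero control is free. By (6.1), every free control satisfies

$$\Lambda\ge\mathsf E\Big[(T-\tau^\pi)\psi(X_{\tau^\pi})+K\int_0^{\tau^\pi}q(X_s)\,ds\Big].\tag{6.2}$$

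Let $Y=x+W$. Denote by $\theta^0_k$, $\tau^0$ and $\mathsf N^0$ the inspection times, the end of the game and the number of inspections against $\xi=0$. Suppose that another control vanishes before a time $\beta$. If $k=0$ or $\theta^0_k<\beta$, the first $k$ observations are the same in the two plays. Definition 3.3 then gives, against that control,

$$\tau^\pi\ge\tau^0\wedge\theta^0_{k+1}.\tag{6.3}$$

### 6.2. Sharpness of the universal bound

**Proof of Theorem 3.4(ii).** Let $M=2K/\varepsilon$. Take $L\ge1$ so large that $\psi$ can be chosen equal to $M$ on $[L,\infty)$, and that $E=\{\sup_{t\le T}|W_t|\le L\}$ has probability at least $1-\varepsilon/2$. Let $x=2L$, and choose $\phi$ with $\partial_y\phi=1$ on $[0,T]\times[-3L,3L]$.

On $E$ we have $Y\in[L,3L]$ throughout. So (6.2) with $\xi=0$ gives

$$\Lambda\ge M\,\mathsf E\big[\mathbf 1_E(T-\tau^0)\big].\tag{6.4}$$

For $k\ge0$ and $s>0$, consider the control that jumps by $-4L$ at time $\theta^0_k+s$, provided that this time is at most $T$ and $Y$ is then in $[L,3L]$. This control is free. On $E$ the state stays in $(-\infty,-1]$ after the jump. Using (6.2) and (6.3) and letting $s\downarrow0$, we obtain

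$$\Lambda\ge K\,\mathsf E\big[\mathbf 1_E\,(\tau^0\wedge\theta^0_{k+1}-\tau^0\wedge\theta^0_k)\big].\tag{6.5}$$

If $\pi$ has budget $N$, sum (6.5) over $k=0,\dots,N$ and add $K/M$ times (6.4). The result is

$$(N+1+\varepsilon/2)\,\Lambda\ge KT\,\mathsf P(E),$$

which implies the stated bound.

Finally, let $\pi$ be any strategy with $\Lambda=0$. By (6.4) and (6.5), almost surely on $E$ we have $\tau^0=T$ and $\theta^0_k=0$ for all $k$. But $\tau^0\le\theta^0_{\mathsf N^0+1}$ whenever $\mathsf N^0<\infty$. So $\mathsf N^0=\infty$ almost surely on $E$. ∎

### 6.3. Sharpness of the exponential rates

**Proof of Theorem 3.7(ii).** Take $T=2$, $K=1$ and $x=7$, and require $0<\psi'\le\frac14$ on $(0,\infty)$. Let $\phi(t,y)=\chi(t)\phi_0(y)$, where

- $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi(2)=0$;
- $0\le\phi_0'\le1$, $\phi_0'=1$ on $[2,8]$ and $\phi_0'=0$ outside $[1,9]$.

The function $\partial_yg=\chi\phi_0'-(2-t)\psi'$ is at least $-\frac12$. It is non-positive for $y\notin[1,9]$ and less than $1$ on the compact set $[0,2]\times[1,9]$. Hence $\sup|\partial_yg|<1$.

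Let $\delta=1/(N+1)$ and $I_i=[i\delta,(i+1)\delta)$ for $0\le i\le N$. Let $p_i$ be the continuous function that vanishes outside $I_i$, equals $-5$ on the middle third of $I_i$, and is linear on the other two thirds. For $\mathcal K\subset\{0,\dots,N\}$ put

$$E_{\mathcal K}=\Big\{\sup_{t\le1}\Big|W_t-\sum_{i\in\mathcal K}p_i(t)\Big|\le1\Big\}.$$

We have $\int\dot p_i^2=150/\delta$. The Cameron–Martin formula and the symmetry of Brownian motion give

$$\mathsf P(E_{\mathcal K})\ge\mathsf P(E_\emptyset)\,e^{-75|\mathcal K|(N+1)}.\tag{6.6}$$

On $E_{\mathcal K}$ we have $Y\ge1$ on $[0,1]$ and $Y_{i\delta}\in[6,8]$ for all $i$. For $i\in\mathcal K$ we also have $Y\le3$ on the middle third of $I_i$. Let $\xi^i$ be the free control that jumps by $-4$ at time $i\delta$ if $Y_{i\delta}\in[6,8]$.

Let $\pi$ have budget $N$. For every outcome, some interval $I_i$ contains none of $\theta^0_1,\dots,\theta^0_N$. Take $\mathcal K=\{0,\dots,N\}$, and consider an outcome in $E_{\mathcal K}$.

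- If $\tau^0<1$, the random variable in (6.2) is at least $\psi(1)$ for $\xi=0$.
- If $\tau^0\ge1$, then by (6.3) the game against $\xi^i$ lasts throughout the uninspected interval $I_i$. The random variable in (6.2) is then at least $\delta/3$ for $\xi^i$.

Adding (6.2) over the $N+2$ controls $0,\xi^0,\dots,\xi^N$ gives

$$(N+2)\,\Lambda\ge\min\{\psi(1),\delta/3\}\,\mathsf P(E_{\mathcal K}).$$

With (6.6), this proves the bound for $v_N$. For fixed dates the index $i$ is deterministic, and the same argument applies with $\mathcal K=\{i\}$. ∎

## 7. Convex Games

Here the stopper simulates the optimal play of a discretised game and ignores the actual state. The comparison by tangent planes is the usual argument for sufficiency of the maximum principle.

**Proof of Theorem 3.8.** Let $\Phi$ be the flow of the uncontrolled equation. It is affine in $y$, and $\mathsf E|\nabla\Phi_{s,t}|\le1+C\sqrt{t-s}$. By ellipticity, $\Phi_{s,t}(y)$ has a density for $t>s$. Let $\delta=T/(N+1)\le1$ and $t_k=k\delta$. Constants below do not depend on $\delta$.

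Put $\tilde h(t,y)=\inf_{y'}\{h(t,y')+\delta^{-1/2}|y-y'|\}$. This function is non-negative, convex and $\delta^{-1/2}$-Lipschitz in $y$. It equals $h$ where $|\nabla h|\le\delta^{-1/2}$. Convexity and quadratic growth give $|\nabla h|\le C(1+|y|)$, so

$$0\le h-\tilde h\le C\delta(1+|y|^4).\tag{7.1}$$

Starting from $V_{N+1}=g(T,\cdot)$, define

$$H_k(y)=\mathsf E\Big[\int_{t_k}^{t_{k+1}}\tilde h(t,\Phi_{t_k,t}(y))\,dt+V_{k+1}(\Phi_{t_k,t_{k+1}}(y))\Big],$$

$$U_k(y)=\min_{y'}\{f(t_k)|y'-y|+H_k(y')\},\qquad V_k=\max\{g(t_k,\cdot),U_k\}.$$

These functions are convex and non-negative, and $V_k$ is $f(t_k)$-Lipschitz. Because the flow has densities, $H_k$ is differentiable everywhere, and its gradient is obtained by differentiating under the expectation.

Let $Y_0=x$. Given $Y_k$, let $Y_k'$ be a measurably chosen minimiser in $U_k(Y_k)$, and let $Y_{k+1}=\Phi_{t_k,t_{k+1}}(Y_k')$. Let $\xi^*$ be the control that jumps from $Y_k$ to $Y'_k$ at $t_k$, for $0\le k\le N$. It has moments of all orders, since $f(T)|Y'_k-Y_k|\le H_k(Y_k)$.

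*Step 1: $v(0,x)\le V_0(x)+C\delta$.* We may assume that $V_0(x)\le v(0,x)$. By construction,

$$V_k(Y_k)\ge f(t_k)|Y_k'-Y_k|+H_k(Y'_k).\tag{7.2}$$

Let $e_i=V_i(Y_i)-\mathsf E[V_i(Y_i)|\mathcal F_{t_{i-1}}]$. Summing (7.2) gives $f(T)\nu^*_{t_k}\le V_0(x)+\sum_{i=1}^ke_i$. The Lipschitz bound on $V_i$ and standard moment estimates give

$$\|e_i\|_{L^4}\le2f(0)\|Y_i-Y'_{i-1}\|_{L^4}\le C\sqrt\delta\,\big(1+\|\nu^*_{t_{i-1}}\|_{L^4}\big).$$

Burkholder's inequality and the discrete Gronwall lemma now give $\|\nu^*_T\|_{L^4}\le C$. Hence $\mathsf E\sup_t|X^*_t|^4\le C$, where $X^*$ is the state under $\xi^*$.

For $\tau\in\mathcal T$, let $k$ be the first index with $t_k>\tau$, and let $k=N+1$ if $\tau=T$. Apply (4.1) to $\xi^*$ switched off after $\tau$. Then use (7.1) and optional sampling in (7.2). This gives

$$\mathcal J(\xi^*,\tau)\le\mathsf E[P_{t_k-}+g(t_k,Y_k)]+K\delta\le V_0(x)+C\delta .$$

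Taking the supremum over $\tau$ completes the step.

*Step 2: a stopping time that does not depend on the control.* Let $\tau$ be the first $t_k$ with $V_k(Y_k)=g(t_k,Y_k)$. We claim that, for every control $\xi$,

$$\mathcal J(\xi,\tau)\ge V_0(x)-C\sqrt\delta\;\mathsf E\nu_\tau.\tag{7.3}$$

If $\tau=0$, this follows from (4.1). Assume therefore that $\tau>0$.

For $k\ge1$ the variable $Y_k$ has a density, so $V_k$ is almost surely differentiable at $Y_k$. Let $a_k$ be its tangent affine function there. On $\{\tau=t_k\}$, the convex function $g(t_k,\cdot)$ touches $V_k$ from below at $Y_k$. Hence $g(t_k,\cdot)\ge a_k$ on this event.

Let $\tilde a_k$ be the tangent to $H_k$ at $Y'_k$. The first-order condition for $Y'_k$ gives $|\nabla\tilde a_k|\le f(t_k)$ and $\tilde a_k(Y_k)=U_k(Y_k)$. It follows that $\tilde a_k\le U_k\le V_k$, with equality at $Y_k$ on $\{\tau>t_k\}$. So $\tilde a_k=a_k$ on that event when $k\ge1$. Set $a_0=\tilde a_0$, so that $a_0(x)=V_0(x)$.

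Now let $X$ be the state under an arbitrary control, and read $t_0$ as $0-$. For $t\in(t_k,t_{k+1}]$,

$$X_t-\Phi_{t_k,t}(Y'_k)=\nabla\Phi_{t_k,t}\,(X_{t_k}-Y_k')+\int_{(t_k,t]}\nabla\Phi_{s,t}\,d\xi_s .$$

Bound $h(t,X_t)$ below by the tangent of $\tilde h(t,\cdot)$ at $\Phi_{t_k,t}(Y'_k)$. Insert the identity above in this tangent and in $a_{k+1}(X_{t_{k+1}})$. The terms without $d\xi$ have conditional expectation $\tilde a_k(X_{t_k})$.

The flow after a stopping time is independent of the past. So, by optional projection, the terms with $d\xi$ have conditional expectation at least

$$-\big(\sqrt\delta+f(t_{k+1})\big)\big(1+C\sqrt\delta\big)\,\mathsf E[\nu_{t_{k+1}}-\nu_{t_k}|\mathcal F_{t_k}].$$

The control itself costs at least $f(t_{k+1})(\nu_{t_{k+1}}-\nu_{t_k})$. Thus, on $\{\tau>t_k\}$,

$$\mathsf E\big[P_{t_{k+1}}-P_{t_k}+a_{k+1}(X_{t_{k+1}})+C\sqrt\delta\,(\nu_{t_{k+1}}-\nu_{t_k})\,\big|\,\mathcal F_{t_k}\big]\ge a_k(X_{t_k}).$$

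Summing over $k$ proves (7.3).

Since $f(T)\,\mathsf E\nu_\tau\le\mathcal J(\xi,\tau)$, the two steps give $(1+C\sqrt\delta)\,v_0(x)\ge v(0,x)-C\delta$. Let $\delta\to0$. ∎

## 8. A Remark on Scope

The lower bounds in Theorem 3.7(ii) use a region in which the controller is indifferent between acting and waiting. We do not know whether a bounded number of inspections suffices under Assumption 3.5 when he has no such freedom. For unbounded $\Gamma$ with $\inf f>0$, we have shown that $\mathsf N$ is finite, but we have no estimate of its tail.

## Appendix A

### A.1. Proof of Lemma 4.1

On $\mathcal S$ we have $v=g$ and $\nabla v=\nabla g$. Hence $\partial_tv=\partial_tg$ and $D^2v=D^2g$ a.e. on $\mathcal S$. With Theorem 3.2 this gives

$$\partial_tv+\mathcal Lv+h\ge-K\mathbf 1_{\mathcal S}\quad\text{a.e.}$$

Let a subscript $\epsilon$ denote averaging over $(t,t+\epsilon)\times(y+B_\epsilon)$ against a smooth kernel. We argue as in the verification theorem of [8, Ch. VIII]. The coefficients of $\mathcal L$ are locally Lipschitz, so Hölder's inequality gives $|\mathcal Lv_\epsilon-(\mathcal Lv)_\epsilon|\le C\epsilon^{1-(d+1)/p}$ on compact sets. Therefore

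$$\partial_tv_\epsilon+\mathcal Lv_\epsilon+h\ge-K(\mathbf 1_{\mathcal S})_\epsilon-o(1)$$

locally uniformly on $[0,T)\times\mathbb R^d$. As $\mathcal S$ is relatively closed there, $\limsup_{\epsilon\to0}(\mathbf 1_{\mathcal S})_\epsilon\le\mathbf 1_{\mathcal S}$ pointwise.

Set

$$M_t=v(t,X_t)+P_t-R_t+K\int_0^t\mathbf 1_{\mathcal S}(s,X_s)\,ds,\qquad I_t=\int_0^t\langle\nabla v(s,X_s),\sigma(X_s)\,dW_s\rangle.$$

The jumps in $M$ cancel, so $M$ is continuous and $M_0=M_{0-}$. Apply Itô's formula to $v_\epsilon$ and let $\epsilon\to0$. Both $v_\epsilon$ and $\nabla v_\epsilon$ converge locally uniformly, so $M-I$ is non-decreasing on $[0,T)$. By continuity it is non-decreasing on $[0,T]$.

Take conditional expectations between $\theta$ and $\zeta_i=\zeta\wedge\inf\{t\ge\theta:|I_t-I_\theta|\ge i\}$. This gives (4.2) with $\zeta_i$ in place of $\zeta$. Almost surely $\zeta_i=\zeta$ for large $i$. We pass to the limit by monotone convergence for the increasing terms. For the term in $v$ we use dominated convergence, since $\mathsf E\sup_t|X_t|^2<\infty$.

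Inequality (4.1) follows in the same way from $\Theta\ge-K$ and $|\nabla g|\le f$, without mollification. ∎

### A.2. Proof of Lemma 4.3

Write $\Phi_t=\Phi^m_{0,t}$ and $J_t=\nabla\Phi_t$. For $s\le1$ and $q\ge2$, let $[U]_q=\|\sup_{t\le s}|U_t|\|_{L^q}$. The Burkholder–Davis–Gundy constant for continuous martingales is $O(\sqrt q)$; see [3]. So integration against $dt$ or $dW$ multiplies $[\,\cdot\,]_q$ by at most $C\sqrt{qs}$.

Apply this to the equations for $\Phi$ and $J$. If $qs$ is small enough, the linear terms can be absorbed, and we get

$$[\Phi(y)-\Phi(y')]_{2q}\le2|y-y'|,\qquad[J(y)-\mathrm{Id}]_{2q}\le C\sqrt{qs}.$$

The derivatives of the coefficients are $\alpha$-Hölder. So the same argument gives

$$[J(y)-J(y')]_q\le C\sqrt{qs}\,[\Phi(y)-\Phi(y')]_{2q}^\alpha\,[J(y')]_{2q}\le C\sqrt{qs}\,|y-y'|^\alpha .$$

Fix $q_0>2d/\alpha$ and a ball $B$ outside which $\Phi_t$ is the identity. The embedding $W^{\alpha/2,q_0}(B)\subset C(\overline B)$ and Minkowski's inequality show that, for $q\ge q_0$,

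$$Q:=\sup_{t\le s}\|\Phi_t-\mathrm{id}\|_{C^1}\qquad\text{satisfies}\qquad\|Q\|_{L^q}\le C\sqrt{qs},$$

with $C$ independent of $q$ and $s$. Take $q=c/s$ with $c$ small. Markov's inequality gives $\mathsf P(Q\ge\eta/8)\le e^{-c/s}$ for all small $s$.

On $\{Q<\eta/8\}$, the map $\Phi^m_{s',t'}-\mathrm{id}=(\Phi_{t'}-\Phi_{s'})\circ\Phi_{s'}^{-1}$ has $C^1$ norm at most $4Q<\eta/2$ for all $s'\le t'\le s$. If also $s\le\eta/2$, then $D_m(0,s)<\eta$, that is, $\gamma_{m,\eta}(0)>s$. Larger values of $s$ are covered by increasing $C$. ∎

## References

[1] R. Avenhaus, M. J. Canty. Playing for time: a sequential inspection game. *European J. Oper. Res.* 167 (2005), 475–492.

[2] L. Bai, L. Miao. Explicit stopping rules in a finite-horizon controller–stopper game. arXiv:2612.36554.

[3] M. T. Barlow, M. Yor. Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times. *J. Funct. Anal.* 49 (1982).

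[4] E. Bayraktar, Y.-J. Huang. On the multidimensional controller-and-stopper games. *SIAM J. Control Optim.* 51 (2013).

[5] A. Bovo, T. De Angelis. On the saddle point of a zero-sum stopper vs. singular-controller game. arXiv:2401.17719.

[6] A. Bovo, T. De Angelis, E. Issoglio. Variational inequalities on unbounded domains for zero-sum singular-controller vs. stopper games. arXiv:2203.06247 (version of October 2023).

[7] A. Bovo, T. De Angelis, J. Palczewski. Zero-sum stopper vs. singular-controller games with constrained control directions. arXiv:2306.05113.

[8] W. H. Fleming, H. M. Soner. *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer, 2006.

[9] D. Hernández-Hernández, R. S. Simon, M. Zervos. A zero-sum game between a singular stochastic controller and a discretionary stopper. *Ann. Appl. Probab.* 25 (2015).

[10] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

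[11] D. Maity. Efficient communication for pursuit-evasion games with asymmetric information. arXiv:2307.01305.

[12] A. A. Melikyan. On minimal observations in a game of encounter. *J. Appl. Math. Mech.* 37 (1973).

[13] M. Perninge. Feedback stopping rules in path-dependent controller-stopper games. arXiv:2607.22882.

[14] T. Pham, J. Zhang. Two person zero-sum game in weak formulation and path dependent Bellman–Isaacs equation. *SIAM J. Control Optim.* 52 (2014).
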